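# Limits of Immunity to the Number of Classes for Multi-class Performance Indices: An Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mullick, Datta, Dhekane and Das asked for performance indices that are distorted neither by class proportions nor by the number of classes. They addressed the second requirement by fixing the range of an index. We determine how far this guarantee can be extended from the range to the value. The *drift* of an index is its worst-case mean change when one of $C+1$ classes is deleted at random and the Bayes classifier is used before and after. Every normalized function of the confusion matrix satisfies
$$\limsup_{C\to\infty}\,(C\ln C)\cdot\text{drift}\ \ge\ 1/\ln 8,$$
and an explicit increasing transform of balanced accuracy attains this constant. For an index tailored to a single $C$, the sharp constant is $1/4$. In comparison, balanced accuracy has drift $1/(2C)$, while the drifts of GMean and of the modified precision–recall index of Mullick et al. do not tend to zero. When a $K$-class problem is compared with its $C$-class subproblems, the least possible drift approaches the trivial value $1/2$ exactly when $K/C^3\to\infty$. The lower bounds assume no continuity, monotonicity or symmetry.

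## 1. Introduction

### 1.1 Overview

A multi-class classifier is usually summarized by one number computed from its confusion matrix. Mullick et al. [1] identified two ways in which that number can mislead. It may react to the class proportions of the test set (Type 1 distortion), or its scale may change with the number of classes (Type 2 distortion). They gave a condition against each, and a third condition against collapse when a single class fails.

Among the indices they examined, the Average Class-Specific Accuracy (ACSA, or balanced accuracy) and their modified precision–recall index mAURPC-OVA satisfy all three conditions. GMean satisfies the first two.

The two safeguards differ in strength. The first keeps the *value* of an index fixed, whereas the second fixes only its *minimum and maximum*. We ask how nearly the value can be made independent of the number of classes.

### 1.2 Background

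Invariance under transformations of the confusion matrix was catalogued by Sokolova and Lapalme [2]. Gösgens et al. [3] developed an axiomatic comparison of indices, including an impossibility theorem for two classes. Opitz [4] studied complete chance correction, under which random guessing receives the same value for every number of classes. Prati and Johari [5] recently treated invariance to class proportions in a framework that also covers calibration and ranking measures. Where the number of classes enters such requirements, it does so through the best, the worst or the chance value of an index.

Other work follows a fixed classifier as the set of classes changes. The constant-ratio rule of Clarke [6] predicts the confusion matrix of a subproblem from that of the full problem, but it rests on a model of the responses. Zheng et al. [7] expressed the mean accuracy over random subsets of classes through the rank of the true label, and we borrow their subsampling protocol. Slavutsky and Benjamini [8] obtained a summary of the classifier's scores that does not depend on the number of classes. Rendle [9] showed that most standard ranking metrics are inconsistent when the candidates are subsampled.

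These results concern particular measures or need more than the confusion matrix. We know of no earlier quantitative bound on the dependence on the number of classes that covers all confusion-matrix indices.

### 1.3 Motivation

Two studies may evaluate the same recognizer, one on all available classes and the other on a random selection. An index immune to the number of classes would let them agree on average. This is achievable if the scores are kept, because any average over pairs of classes, such as that of Hand and Till [10], has this property. The following example shows the obstacle when only the confusion matrix is kept.

**Example 1.** Consider two four-class datasets. In the first, a test point narrows the label down to the true class and one random other class. In the second, it reveals the label with probability $1/3$ and is otherwise uninformative. Both Bayes classifiers have the confusion rates $1/2$ on the diagonal and $1/6$ elsewhere. After any class is deleted, the accuracy becomes $2/3$ in the first dataset and $5/9$ in the second. An immune index must therefore give the same value to these two three-class outcomes.

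Chains of such ambiguities connect perfect classification to random guessing. Our task is to find their exact cost.

### 1.4 Contribution

**Table 1.** Drift caused by one class, as $C\to\infty$.

| Index | Conditions of [1] | Drift (this article) |
|---|---|---|
| GMean | 1, 2 | tends to $1$ |
| mAURPC-OVA | 1, 2, 3 | at least $1/8-o(1)$ |
| ACSA | 1, 2, 3 | exactly $1/(2C)$ |
| Logarithmic ACSA (Definition 5) | 1, 2, 3 | at most $(1+o(1))/(\ln 8\cdot C\ln C)$ |
| Any normalized index | 1 | at least $(1-o(1))/(\ln 8\cdot C\ln C)$ for infinitely many $C$ |

1. We bound the drift of every index from below, for every pair of class counts (Theorem 1), and obtain the constant $1/\ln 8$ (Theorem 2).
2. We show that the indices accepted in [1] have very different drifts (Theorem 3).
3. We construct indices that attain our lower bounds (Theorem 4).
4. We show that comparison across class counts breaks down completely at $K\asymp C^3$ (Theorem 5). We also show that ACSA is optimal within a factor $2+o(1)$ once arbitrary scoring classifiers are allowed (Theorem 6).

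Section 2 gives the definitions. Sections 3–5 contain the analysis, Section 6 discusses its practical meaning, and Section 7 concludes.

## 2. Desirable properties and the drift of an index

Let $m_{ij}$ count the test points of class $i$ that are assigned to class $j$, and let $n_i=\sum_j m_{ij}$. We first recall the conditions of [1].

**Condition 1.** The index depends only on the row-stochastic matrix $P=[m_{ij}/n_i]$.

**Condition 2.** Its minimum and maximum do not depend on the number of classes.

**Condition 3.** Its limiting value stays above the minimum when the accuracy on one class tends to $0$ and the other accuracies tend to $1$.

We adopt Condition 1 throughout. Thus an *index* is any real function $f$ on square row-stochastic matrices of size at least two, and we call $P$ itself the confusion matrix. As in Assumption 1 of [1], the class-specific rates are observed without sampling error. We write $[K]=\{1,\dots,K\}$.

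**Definition 1.** A *$K$-class dataset* consists of probability distributions $p_1,\dots,p_K$ on a finite set $X$. For $S\subseteq[K]$, the *Bayes classifier* on $S$ assigns $x$ to a class $j\in S$ maximizing $p_j(x)$, with ties broken uniformly. Its confusion matrix on the classes of $S$ is denoted by $P^S$.

This classifier maximizes ACSA, and
$$\operatorname{tr}P^S=\sum_{x}\max_{j\in S}p_j(x).\tag{1}$$

**Definition 2.** For $2\le C<K$, the *drift* of $f$ is
$$\Delta_f(C,K)=\sup\left|f(P^{[K]})-\mathbb E f(P^S)\right|.$$
Here $S$ is a uniformly random $C$-element subset of $[K]$, and the supremum runs over all $K$-class datasets. We abbreviate $\Delta_f(C,C+1)$ to $\Delta_f(C)$.

Deleting random classes one at a time gives
$$\Delta_f(C,K)\le\sum_{c=C}^{K-1}\Delta_f(c).\tag{2}$$

A constant index has no drift, so a scale must be fixed. Let $I$ and $J$ be the identity and all-ones matrices of size $C$. For $0\le v\le1$, put
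$$B_C(v)=vI+(1-v)J/C,\qquad g_C(v)=f(B_C(v)),\qquad R_C=|g_C(1)-g_C(0)|.$$
Thus $R_C$ is the gap between perfect classification and uniform guessing.

**Definition 3.**

1. An index is *normalized* if it takes values in $[0,1]$, $g_C(1)=1$ for all $C$, and $g_C(0)\to0$.
2. $\Delta^*(C,K)$ is the infimum of $\Delta_f(C,K)$ over the $[0,1]$-valued indices with $g_C(1)=g_K(1)=1$ and $g_C(0)=g_K(0)=0$.

In the second part, the index may be designed for the given pair $(C,K)$.

## 3. Analysis of arbitrary performance evaluation indices

We need three lemmas. The first two produce pairs of datasets like those of Example 1. The third takes the place of a continuity assumption.

In a *list dataset*, the points are subsets $L\subseteq[K]$, and $p_i(L)=w(|L|)\mathbf 1[i\in L]$ for a weight function $w$ common to all classes. We use two such datasets.

- In $\mathcal E(v)$, class $i$ produces $\{i\}$ with probability $v$, and $[K]$ otherwise. This is the classical erasure model.
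- In $\mathcal I(q)$, class $i$ produces a list that contains $i$ and omits each other class independently with probability $q$.

**Lemma 1.** *Let $|S|=C\ge2$. Then $P^S=B_C(v)$ for $\mathcal E(v)$, and $P^S=B_C(v_C(q))$ for $\mathcal I(q)$, where*
$$v_C(q)=\frac{q+q^2+\dots+q^{C-1}}{C-1}.$$
*Mixing two list datasets mixes their confusion matrices in the same proportions.*

*Proof.* For every $w$, the Bayes classifier chooses uniformly from $L\cap S$. Hence $P^S$ is linear in $w$. By symmetry, its diagonal entries are equal, and so are its off-diagonal entries. The diagonal entry is $\mathbb E[1/|L\cap S|]$. For $\mathcal E(v)$ this is $v+(1-v)/C$. For $\mathcal I(q)$ it is
$$\int_0^1\big(q+(1-q)t\big)^{C-1}dt=\frac{1+q+\dots+q^{C-1}}{C}=v_C(q)+\frac{1-v_C(q)}{C}.\qquad\square$$

Write $\omega(v)=(1-v)/v$, which is decreasing in $v$.

**Lemma 2.** *If $0<q<1$ and $2\le C<K$, then $\omega(v_K(q))\ge (K/C)\,\omega(v_C(q))$.*

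*Proof.* For real $y$ let
$$u(y)=\frac{1-q}{q}\cdot\frac{y}{1-q^y},$$
extended continuously at $0$. With $q=e^{-\theta}$, the second factor equals $y/2+(y/2)\coth(\theta y/2)$. Since $(t\coth t)''=2(t\coth t-1)/\sinh^2t\ge0$, the function $u$ is convex.

We have $u(-1)=1$ and $u(C-1)=1/v_C(q)$. Thus $\omega(v_C(q))/C$ is the slope of the chord of $u$ from $-1$ to $C-1$, and it is nondecreasing in $C$. $\square$

**Lemma 3.** *If $0\le v\le v+\delta\le1$ and $\delta\le1/K$, then every index satisfies*
$$|g_C(v+\delta)-g_C(v)|\le\frac{2K}{K-C}\,\Delta_f(C,K).$$

*Proof.* We build two datasets on $\{a_1,\dots,a_{K-1},b_1,\dots,b_{K-1},*\}$. In both, class $K$ is uniform on the points $b_j$, and each class $i<K$ has mass $v$ on $a_i$ and mass $1-v-\delta$ on $*$. The remaining mass $\delta$ of class $i$ is placed on $b_i$ in the first dataset, and is spread uniformly over all the $b_j$ in the second.

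If $K\in S$, then class $K$ wins at every $b_j$, because $\delta<1/(K-1)$. The two datasets then have the same $P^S$. In particular, they have the same $P^{[K]}$.

If $K\notin S$ and $|S|=C$, their matrices are $B_C(v+\delta)$ and $B_C(v)$ respectively. This event has probability $(K-C)/K$.

The two values of $\mathbb Ef(P^S)$ therefore differ by $\frac{K-C}{K}|g_C(v+\delta)-g_C(v)|$. Both lie within $\Delta_f(C,K)$ of the common value $f(P^{[K]})$. $\square$

**Theorem 1.** *Let $f$ be any index, let $2\le C<K$, and put $\tau=\ln(K/C)$.*

1. *For $0<v'<v<1$,*
$$|g_C(v)-g_C(v')|\le2\left\lceil\frac1\tau\ln\frac{\omega(v')}{\omega(v)}\right\rceil\Delta_f(C,K).$$
2. *The drift satisfies*
$$\Delta_f(C,K)\ge\frac{R_C\,\tau}{4\ln C+4+10\tau}.$$

*Proof.* Write $\Delta=\Delta_f(C,K)$.

1) Suppose first that $\omega(v')\le(K/C)\omega(v)$. Choose $q\in(0,1)$ with $v_C(q)=v$. Lemma 2 gives $v_K(q)\le v'<v$. By Lemma 1, a suitable mixture of $\mathcal I(q)$ and $\mathcal E(v)$ has the matrix $B_K(v')$ on all classes, and the matrix $B_C(v)$ on every $C$-element subset. Hence $|g_K(v')-g_C(v)|\le\Delta$.

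The dataset $\mathcal E(v')$ gives $|g_K(v')-g_C(v')|\le\Delta$. Together these yield $|g_C(v)-g_C(v')|\le2\Delta$.

In general, pass from $v$ to $v'$ in steps that multiply $\omega$ by at most $K/C$. The ceiling in the statement is the number of steps required.

2) Apply part 1 with $v=1-1/K$ and $v'=1/K$, for which $\omega(v')/\omega(v)=(K-1)^2$. Apply Lemma 3 to the intervals $[0,1/K]$ and $[1-1/K,1]$. This gives
$$R_C\le\Delta\left(\frac{4\ln K}{\tau}+2+\frac{4K}{K-C}\right).$$
Now substitute $\ln K=\ln C+\tau$ and $K/(K-C)=1+1/(e^\tau-1)\le1+1/\tau$. $\square$

For a normalized index, Theorem 1 gives $\Delta_f(C)\ge(1/4-o(1))/(C\ln C)$ for all large $C$. Its proof uses only two class counts. An index that must serve every class count can also be tested along a path through very different ones, and this raises the constant.

**Theorem 2.** *Every normalized index satisfies*
$$\limsup_{C\to\infty}\ (C\ln C)\,\Delta_f(C)\ge\frac1{\ln8}\approx0.481.$$

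*Proof.* Suppose that $\Delta_f(C)\le c/(C\ln C)$ for all large $C$. Take a large integer $n$, and put
$$q=1-n^{-2},\qquad v=v_n(q),\qquad v'=v_{n^4}(q).$$
Then
$$v\ge q^{n-1}\ge1-\frac{n-1}{n^2}\ge1-\frac1{n+1},\qquad v'\le\frac{q/(1-q)}{n^4-1}=\frac1{n^2+1}.$$
We move from $n$ classes up to $n^4$, and then back to $n^2$:
$$\begin{aligned}
|g_n(1)-g_n(v)|&\le2(n+1)\Delta_f(n)&&\text{by Lemma 3},\\
|g_n(v)-g_{n^4}(v')|&\le\Delta_f(n,n^4)&&\text{by Lemma 1 for }\mathcal I(q),\\
|g_{n^4}(v')-g_{n^2}(v')|&\le\Delta_f(n^2,n^4)&&\text{by Lemma 1 for }\mathcal E(v'),\\
|g_{n^2}(v')-g_{n^2}(0)|&\le2(n^2+1)\Delta_f(n^2)&&\text{by Lemma 3}.
\end{aligned}$$
The first and last bounds tend to zero. By (2) and $\int dx/(x\ln x)=\ln\ln x$, the middle two are at most $c\ln4+o(1)$ and $c\ln2+o(1)$. Since $g_n(1)-g_{n^2}(0)\to1$, adding the four inequalities gives $1\le c\ln 8$. $\square$

## 4. Analysis of particular multi-class indices

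We now examine the three indices of [1] that satisfy Conditions 1 and 2, and then construct an optimal one.

**Definition 4 (see [1]).** For a confusion matrix $P$ of size $C$, the GMean, ACSA and mAURPC-OVA indices are respectively
$$\gamma=\Big(\prod_iP_{ii}\Big)^{1/C},\qquad\alpha=\frac1C\sum_iP_{ii},\qquad\hat\kappa=\frac1{2C}\sum_i\left(\frac{P_{ii}}{\sum_jP_{ji}}+P_{ii}\right).$$

We read $0/0$ as $0$; this case does not arise in our example for $\hat\kappa$. All three indices have $g_C(v)=v+(1-v)/C$, so they are normalized.

Throughout this section $K=C+1$. Given a dataset, let $P=P^{[K]}$, and let $P^{(i)}$ be the confusion matrix after class $i$ is deleted. Put
$$T=\operatorname{tr}P,\qquad D=K-T,\qquad d_i=T-\operatorname{tr}P^{(i)},\qquad U=\sum_id_i.$$

**Lemma 4.** *We have $0\le d_i\le1$ and $0\le T-U\le\min(T,D)$.*

*Proof.* Deleting class $i$ lowers $\max_jp_j(x)$ by an amount between $0$ and $p_i(x)$. By (1), this gives the first claim.

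Let $p_{(1)}(x)\ge p_{(2)}(x)$ be the two largest of the numbers $p_j(x)$. Summed over $i$, the decreases at $x$ equal $p_{(1)}(x)-p_{(2)}(x)$. Hence $T-U=\sum_xp_{(2)}(x)$. Finally, $p_{(2)}\le p_{(1)}$ and $p_{(2)}\le\sum_jp_j-p_{(1)}$. $\square$

**Theorem 3.** *The indices of Definition 4 satisfy:*

1. $\Delta_\alpha(C)=1/(2C)$.
2. $\Delta_\gamma(C)\ge C^{-1/C}$, *so that* $\Delta_\gamma(C)\to1$.
3. $\liminf_{C\to\infty}\Delta_{\hat\kappa}(C)\ge1/8$.

*Proof.* 1) The mean change is
$$\frac{T-U/K}{C}-\frac TK=\frac{T-U}{KC}.$$
By Lemma 4 it lies in $[0,1/(2C)]$. The list dataset in which every list has two elements has $T=K/2$ and $U=0$, so it attains the upper end.

2) Let class $i\le C$ be the point mass at $i$, and let class $K$ be uniform on $[C]$. Class $K$ is never predicted, so $\gamma(P)=0$. Deleting class $K$ gives $\gamma=1$. Deleting any other class raises the accuracy on class $K$ to $1/C$, which gives $\gamma=C^{-1/C}$.

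3) Let $m=\lfloor K/2\rfloor$, $r=K-m$ and $\delta=K^{-3}$. Take $m$ *pure* classes, which are point masses at $a_1,\dots,a_m$. Take $r$ *mixed* classes, each with mass $\delta$ on a private point and mass $1-\delta$ spread uniformly over the $a_i$. Call the two summands in $\hat\kappa$ precision and recall.

A pure class has recall $1$ and precision $1/(1+r(1-\delta)/m)\to1/2$. A mixed class has recall $\delta$ and precision $1$. Hence $\hat\kappa(P)\to5/8$. The same limit holds after a mixed class is deleted.

After a pure class is deleted, its point is shared equally among the mixed classes. Each of these then has diagonal entry $\delta+(1-\delta)/(mr)$ and column sum $\delta+(1-\delta)/m$. Their precision and recall tend to $0$, while those of the remaining pure classes do not change. Thus $\hat\kappa\to3/8$.

A pure class is deleted with probability tending to $1/2$, so the mean change tends to $1/8$. $\square$

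The range condition therefore permits a single class to move an index by a constant amount. Even ACSA misses the bound of Theorem 2 by a logarithmic factor, which the following rescaling removes.

**Definition 5.** For $0<a<1$ and $0\le s\le2$, let
$$\Lambda(a)=\begin{cases}\ln(2a),&a\le\frac12,\\-\ln(2-2a),&a\ge\frac12,\end{cases}\qquad
\Phi(s)=\begin{cases}-\log_8(1-s),&s\le\frac12,\\ \log_8(4s),&s\ge\frac12.\end{cases}$$
For a confusion matrix $Q$ of size $n$, put
$$\ell_n=\ln\frac{n+2}2,\qquad a(Q)=\frac{\operatorname{tr}Q+1}{n+2},\qquad z(Q)=\Lambda(a(Q)),\qquad s(Q)=1+\frac{z(Q)}{\ell_n}.$$
The *logarithmic ACSA* is $\hat\alpha(Q)=\Phi(s(Q))$.

As $\operatorname{tr}Q$ runs from $0$ to $n$, the quantity $s(Q)$ runs from $0$ to $2$, and $\hat\alpha(Q)$ runs from $0$ to $1$. The two functions are chosen for their derivatives:
$$\Lambda'(a)=\frac1{\min(a,1-a)},\qquad\Phi'(s)=\frac1{\ln8\cdot\max(s,1-s)}.\tag{3}$$
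We write $a,z,s$ for the values at $P$, and $a_i,z_i,s_i$ for those at $P^{(i)}$. We also put
$$h=\ell_K-\ell_C=\ln\frac{C+3}{C+2},\qquad\text{so that}\qquad Kh=1+O(1/C).$$

**Lemma 5.** *Let $C\ge6$ and $Z=\sum_i(z-z_i)$. Uniformly over datasets,*
$$-1-O(1/C)\le Z\le\frac1{D+1}+O(1/C),\qquad\sum_i(z-z_i)^2=O(1).$$

*Proof.* A direct calculation gives $a-a_i=(d_i-a)/(C+2)$, so $|a-a_i|\le1/8$. We distinguish three cases.

*Case $a<1/4$.* Here
$$z-z_i=\ln\frac{T+1}{T+1-d_i}-h.$$
The logarithm lies between $0$ and $d_i/(T+1-d_i)\le d_i/T$. Since $U\le T$, the logarithms have a sum in $[0,1]$. Hence $-Kh\le Z\le1-Kh$.

*Case $a>3/4$.* Put $e_i=1-d_i$. By Lemma 4, $\sum_ie_i=D+(T-U)$ lies in $[D,2D]$. Here
$$z-z_i=h-\ln\frac{D+1}{D+1-e_i}.$$
If $D=0$, all the logarithms vanish. Otherwise the $i$th lies between $e_i/(D+1)$ and $e_i/D$. In either case their sum lies in $[D/(D+1),2]$. Hence $Kh-2\le Z\le Kh-1+1/(D+1)$.

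*Case $1/4\le a\le3/4$.* The function $\Lambda'$ is Lipschitz on $[1/8,7/8]$, so
$$z-z_i=\Lambda'(a)\frac{d_i-a}{C+2}+O(C^{-2}).$$
Since $|Ka-T|\le1$, summing gives
$$Z=-\Lambda'(a)\frac{T-U}{C+2}+O(1/C).$$
By Lemma 4, $0\le T-U\le\min(T,D)\le(C+3)\min(a,1-a)$. With (3), this gives $-1-O(1/C)\le Z\le O(1/C)$.

In each case the estimates also give $\sum_i|z-z_i|=O(1)$, which implies the bound on the sum of squares. $\square$

**Theorem 4.**

1. *The index $\hat\alpha$ is normalized and satisfies Conditions 1–3. For each number of classes, it ranks classifiers exactly as ACSA does.*
2. *It attains the constant of Theorem 2:*
$$\Delta_{\hat\alpha}(C)\le\frac{1+O(1/\ln C)}{\ln8\cdot C\ln C}.$$
3. *Uniformly over $2\le C<K$, it matches the order of Theorem 1(2):*
$$\Delta_{\hat\alpha}(C,K)=O\left(\min\left\{1,\frac{\ln(K/C)}{\ln C}\right\}\right).$$
4. *For indices tailored to one class count,*
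$$\Delta^*(C,C+1)=\frac{1/4+o(1)}{C\ln C}.$$

*Proof.* 1) At each size, $\hat\alpha$ is a continuous, strictly increasing function of $\alpha$ that maps $[0,1]$ onto itself. This gives the three conditions and the ranking. At $B_C(0)$ we have $s=\ln2/\ell_C\to0$, so $\hat\alpha$ is normalized.

2) From $z=(s-1)\ell_K$ and $z_i=(s_i-1)\ell_C$ we get
$$\ell_C(s-s_i)=(z-z_i)-h(s-1).$$
Consequently, using Lemma 5 for the second estimate,
$$\ell_C\sum_i(s-s_i)=Z+1-s+O(1/C),\qquad\sum_i(s-s_i)^2=O(\ell_C^{-2}).$$

If $s\le1$, then $a\le1/2$, so $1/(D+1)=O(1/C)$. By Lemma 5, $Z+1-s$ then lies within $O(1/C)$ of $[-s,1-s]$. If $s>1$, it lies within $O(1/C)$ of $[-s,2-s]\subseteq[-s,s]$. In both cases,
$$\Big|\sum_i(s-s_i)\Big|\le\frac{\max(s,1-s)+O(1/C)}{\ell_C}.$$

The function $\Phi'$ is bounded and Lipschitz on $[0,2]$. Taylor's formula and (3) give
$$\Big|\Phi(s)-\frac1K\sum_i\Phi(s_i)\Big|\le\frac{1+O(1/C)}{K\ell_C\ln8}+O\Big(\frac1{K\ell_C^2}\Big).$$
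The claim follows because $\ell_C=\ln C+O(1)$.

3) The drift is always at most $1$. Together with part 2, this gives $\Delta_{\hat\alpha}(c)=O(1/(c\ln c))$ for all $c\ge2$. Sum this bound using (2).

4) The lower bound is Theorem 1(2). For the upper bound, fix $0<\varepsilon<1/4$. Choose a smooth function $\Psi$ that equals $0$ on $(-\infty,-1+\varepsilon]$, equals $1$ on $[1-\varepsilon,\infty)$, and satisfies $0\le\Psi'\le1/(2-4\varepsilon)$. Define
$$f(Q)=\Psi\Big(\frac{z(Q)}{\ell_C}\Big)\ \text{ at size }C,\qquad f(Q)=\Psi\Big(\frac{z(Q)+1/(2K)}{\ell_C}\Big)\ \text{ at size }K=C+1.$$
At both sizes, the argument of $\Psi$ tends to $1$ for perfect classification and to $-1$ for uniform guessing. So $f$ meets Definition 3(2) for large $C$.

Let $y=(z+1/(2K))/\ell_C$. Taylor's formula and Lemma 5 give
$$f(P)-\frac1K\sum_if(P^{(i)})=\Psi'(y)\,\frac{Z+1/2}{K\ell_C}+O_\varepsilon\Big(\frac1{K\ell_C^2}\Big).$$
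Suppose that $\Psi'(y)\ne0$. Then $z<(1-\varepsilon)\ell_C$, which forces $D+1\ge e^{\varepsilon\ell_C}$. Indeed, $z=\ell_K-\ln(D+1)$ when $a\ge1/2$, and $D+1>(C+3)/2$ otherwise. Lemma 5 now gives $|Z+1/2|\le1/2+o(1)$.

Hence $\Delta_f(C)\le(1+o(1))/((4-8\varepsilon)C\ln C)$. Letting $\varepsilon\to0$ completes the proof. $\square$

**Remark.** These upper bounds also cover every calibrated classifier, however inaccurate. Suppose that its score vector $\sigma$ satisfies $\Pr(\text{class }j\mid\sigma)=\sigma_j$ under equal priors. Then it is the Bayes classifier of the dataset whose points are the score vectors.

## 5. Analysis under distant class counts and arbitrary scores

### 5.1 The effect of a large gap between the class counts

Consider the index that returns $1$ for perfect classification, $0$ for trace at most $1$, and $1/2$ otherwise. It carries almost no information, yet its drift never exceeds $1/2$. The next theorem shows when this cannot be improved.

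We use Zykov's theorem [11]: among $K$-vertex graphs with no clique on $t+1$ vertices, the balanced complete $t$-partite graph has the most $C$-vertex cliques. By Maclaurin's inequality, their number is at most $\binom tC(K/t)^C$.

**Theorem 5.** *Let $4\le C<K$ and $\rho=\sqrt{C^3/K}$. Then*
$$\frac12-2\rho\le\Delta^*(C,K)\le\frac{1+e^{-\rho/8}}4.$$
*Hence $\Delta^*(C,K)\to1/2$ along a sequence of such pairs if and only if $K/C^3\to\infty$.*

*Proof. Lower bound.* We may assume $\rho<1/4$. Put $m=\lfloor\sqrt{CK}\rfloor-1$, so that $m\ge\sqrt{CK}/2$. We build two datasets on $X=[m]\times[m+1]$.

Both contain $m+1$ *special* classes, the $j$th of which is uniform on $[m]\times\{j\}$. The other classes are split into $m$ groups of size at most $\lceil K/m\rceil$. A class in group $u$ is uniform on $\{u\}\times[m+1]$ in the first dataset, and uniform on $X$ in the second.

When all classes are present, the point $(u,j)$ is assigned to the $j$th special class. Each class has the same distribution of $j$ in both datasets, so the two matrices $P^{[K]}$ coincide.

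A random $C$-element set $S$ contains a special class with probability at most $C(m+1)/K\le\rho$. It contains two members of one group with probability at most
$$\binom C2\frac{\lceil K/m\rceil-1}{K-1}\le\frac{C^2}{2m}\le\rho.$$
If neither event occurs, then $P^S=B_C(1)$ in the first dataset and $P^S=B_C(0)$ in the second. The two values of $\mathbb Ef(P^S)$ therefore differ by at least $(1-2\rho)-2\rho$. One of them is at distance at least $1/2-2\rho$ from $f(P^{[K]})$.

*Upper bound.* Put $\eta=e^{-\rho/8}$ and $\theta=\sqrt{CK}/2$, so that $2\le\theta\le K/2$. At both sizes, let $f=1$ at the identity, and let $f=0$ when the trace is at most $1$. On the remaining matrices of size $C$, let $f=1/2$. On the remaining matrices of size $K$, let $f=(3-\eta)/4$ if the trace is at least $\theta$, and $f=(1+\eta)/4$ otherwise.

Fix a dataset and let $T=\operatorname{tr}P^{[K]}$. By (1), we have $1\le\operatorname{tr}P^S\le T$. The trace equals $1$ exactly when the classes of $S$ have identical distributions. It equals $|S|$ exactly when their supports are pairwise disjoint. In particular, there is no drift if $T=1$ or $T=K$.

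Suppose that $\theta\le T<K$. If $k$ classes have identical distributions, then (1) gives $T\le K-k+1$. Drawing the classes of $S$ one by one, we obtain
$$\Pr(\operatorname{tr}P^S=1)\le\Big(\frac{K-T}{K-1}\Big)^{C-1}\le e^{-(C-1)(\theta-1)/K}\le e^{-C\theta/(4K)}=\eta.$$
Thus $\mathbb Ef(P^S)\in[(1-\eta)/2,\,1]$.

Suppose that $1<T<\theta$. Join two classes by an edge if their supports are disjoint. This graph has no clique on more than $t=\lfloor T\rfloor$ vertices. If $t<C$, then $S$ is never a clique. Otherwise Zykov's theorem gives
$$\Pr(\operatorname{tr}P^S=C)\le\prod_{j=0}^{C-1}\frac{1-j/t}{1-j/K}\le\exp\left(-\binom C2\Big(\frac1t-\frac1K\Big)\right)\le e^{-C^2/(8\theta)}\le\eta.$$
Thus $\mathbb Ef(P^S)\in[0,\,(1+\eta)/2]$.

In both cases $f(P^{[K]})$ is the midpoint of the interval, and the interval has half-length $(1+\eta)/4$. $\square$

### 5.2 The effect of arbitrary scores

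Now let the classifier maximize arbitrary fixed scores $\sigma_j(x)$ over $j\in S$, as a one-versus-all ensemble does, with ties again broken uniformly. Let $\widetilde\Delta_f(C,K)$ be the drift when the supremum in Definition 2 also runs over these scores.

**Theorem 6.** *For $2\le C<K$:*

1. *Every index satisfies $\widetilde\Delta_f(C,K)\ge R_C\,(K-C)/(2K)$.*
2. *ACSA satisfies $\widetilde\Delta_\alpha(C,K)\le(K-C)/(K-1)$.*

*Proof.* 1) Let class $i$ be the point mass at $i$, and set $\sigma_K\equiv2$. For $j<K$, one classifier uses $\sigma_j(x)=\mathbf 1[x=j]$ and another uses $\sigma_j\equiv0$. Their confusion matrices agree whenever $K\in S$. Otherwise they are $B_C(1)$ and $B_C(0)$. The conclusion follows as in Lemma 3.

2) This also follows from the subsampling formula of [7], but we give a direct argument. Break ties by a uniformly random order of $[K]$, used for all $S$. Consider a test point of class $i$, and condition on $i\in S$.

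If the point is classified correctly among all classes, it remains correct within $S$. If it is assigned to some $j\ne i$, it can become correct only when $j\notin S$. This has conditional probability $(K-C)/(K-1)$. Averaging over the point and over $i$ proves the claim. $\square$

## 6. Discussion on the applicability of indices

Our results do not contradict those of [1], since small drift is an additional requirement. They do separate indices that the three conditions treat alike. When studies use different numbers of classes, ACSA has a guarantee that mAURPC-OVA and GMean lack.

Improving on the order of ACSA has a price. By Theorem 1(1), any index with $\Delta_f(C)=o(1/C)$ satisfies
$$g_C(0.99)-g_C(0.01)\longrightarrow0.$$
Such an index eventually gives nearly the same value to accuracies of 99% and 1%. For example, $\hat\alpha\to2/3$ at every fixed $\alpha\in(0,1)$. This compression of differences is the harm that [1] attributes to Type 2 distortion, and here it occurs although Condition 2 holds.

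The logarithmic ACSA therefore serves mainly to mark the exact limit of what is achievable. For routine reporting, ACSA has the optimal order of drift among indices that keep such accuracies apart. For arbitrary scores, it is optimal among normalized indices within a factor $2+o(1)$. A study that needs exact comparability across class counts should retain the scores and report a pairwise average [8, 10].

## 7. Conclusion and future works

No index computed from the confusion matrix can both distinguish perfect classification from guessing and be immune to the number of classes, even when the classifier is Bayes optimal. For normalized indices, the least drift per class has order $1/(C\ln C)$. The sharp constant is $1/4$ at a prescribed class count and $1/\ln8$ when one index must serve all of them. For $K\gg C^3$, no index improves asymptotically on the trivial guarantee.

These are worst-case statements, and smaller drift may be possible within a restricted family of datasets. It remains open to find the limit of $\Delta^*(C,\lfloor C^b\rfloor)$ for $1<b<3$, and to determine how much is gained by recording the top few predictions for each test point.
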